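# Optimal rates in polynomial time for deep neural networks trained by Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior distributions on deep neural networks have adaptive statistical guarantees, but outside the kernel regime the general bounds on the time a Langevin algorithm needs to reach them are exponential. We show that optimal rates can be obtained without mixing. We run annealed stochastic gradient Langevin dynamics on a fully connected, overparametrised ReLU network with independent Student-type weights of small scale. With $n$ observations in dimension $d$ and fixed depth, the last iterate after $(nd)^{O(k)}$ steps competes with the mean of every ensemble of networks having $k$ non-zero weights. The remainder is of order $v\sqrt\varepsilon+\varepsilon\log(e/\varepsilon)$, where $\varepsilon\asymp k\log(nd)/n$ and $v$ is the standard deviation of the ensemble. The input distribution on the cube is arbitrary. We deduce a nearly parametric rate for sparse deep networks, the exact minimax order for high-dimensional interaction models, and near-minimax rates for rough or discontinuous functions of unknown nonlinear features.

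**Keywords:** deep neural networks, Langevin dynamics, heavy-tailed priors, annealing, oracle inequalities.

## 1 Introduction

The statistical theory of deep networks is by now detailed. Empirical risk minimisers attain near-minimax rates for compositions (Schmidt-Hieber, 2020) and for functions with discontinuities (Imaizumi and Fukumizu, 2019). Posterior distributions adapt to unknown smoothness and structure (Polson and Ročková, 2018; Kong and Kim, 2025; Castillo and Egels, 2025). These statements concern a global optimiser or an exact posterior. What one computes is the output of a local method, such as stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011).

The usual link between the two is a mixing bound. For non-convex losses, such bounds are exponential in the inverse temperature (Raginsky et al., 2017). This remains true in the mean-field theory of shallow networks (Nitanda et al., 2022; Chizat, 2022). There, sparse parities are learned from order $d$ observations in time exponential in $d$ (Suzuki et al., 2023), and multi-index models in time exponential in an effective dimension of the covariates (Mousavi-Hosseini et al., 2025).

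Other results apply to wide networks under kernel-type scalings. They include optimal kernel rates for gradient descent (Zhou et al., 2026), convergence of Langevin training through a lower bound on the tangent kernel (Tsipory et al., 2026), and functional inequalities whose constants approach those of a Gaussian prior (Tiwary et al., 2026). See also Ge et al. (2026) for PAC-Bayes risk bounds for SGLD in deep regression.

This leaves a basic problem: *find a Markov chain on the weights of a neural network that learns features, runs in polynomial time and has optimal risk, without conditions on the input distribution.* It arises already for one hidden layer. McDonald and Barron (2024) obtain rapid sampling under one prior, recall risk bounds under another, and report that they could not combine the two. Mousavi-Hosseini et al. (2025) ask when Langevin training has polynomial cost. Their answers require a small effective dimension or curvature conditions on the weight space.

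We give a solution, at every fixed depth, for targets that are averages of small subnetworks. The chain is SGLD on all weights at once, with any batch size and a linearly increasing inverse temperature. Its law need not approach the posterior. We show instead that it satisfies an oracle inequality for the variational free energy, which is all that the statistical analysis requires. The number of steps determines how large the competing subnetworks may be. The algorithm uses no other information about the target.

The proof needs two properties of heavy-tailed priors with a very small deterministic scale: most coordinates are negligible, and a large coordinate has only logarithmic cost. These were used for posterior contraction by Agapiou and Castillo (2024) and, on overfitted networks, by Castillo and Egels (2025). Our density is essentially that of Dalalyan and Tsybakov (2012), who also proposed Langevin computation for it in sparse linear regression.

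We show that these properties let the chain perform the relaxed greedy step of Jones (1992) and Barron (1993) across a logarithmic barrier. Descent through spare neurons is familiar from landscape analysis (Haeffele and Vidal, 2017; Venturi et al., 2019). The use of small Fisher information in place of mixing comes from Balasubramanian et al. (2022) and Liu et al. (2024).

*Outline of the paper.* Section 2 defines the model, the prior and the algorithm. Section 3 states the results and Section 4 discusses them. Section 5 contains the main proofs. The appendices treat two technical lemmas, the discretisation and the examples.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(P_X)$ and $\|\cdot\|_n$ for its empirical version. We set $z_+=\max(z,0)$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

## 2 Langevin dynamics on deep neural networks

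### 2.1 Statistical framework

We observe $n\ge2$ independent pairs with $X_i\sim P_X$ on $[-1,1]^d$ and
$$Y_i=f_0(X_i)+\xi_i,\qquad \|f_0\|_\infty\le1,\qquad E[e^{a\xi_i}\mid X_i]\le e^{a^2/2}\quad(a\in\mathbb R).\tag{1}$$
This covers standard Gaussian noise and responses in $[-1,1]$. The dimension may be much larger than $n$.

Our first theorem holds for fixed data and a general empirical loss $L_n(f)=n^{-1}\sum_i\ell(Y_i,f(X_i))$, under two conditions.

- **(H1)** $\ell(y,\cdot)$ is non-negative and convex, with a $1$-Lipschitz derivative.
- **(H2)** $L_n(0)\le8$.

The logistic loss satisfies both. For model (1) we take $\ell(y,z)=(y-z)^2/2$.

### 2.2 Deep ReLU networks and ensembles

A network with $D\ge1$ hidden layers of width $m$ is given by
$$h_0=x,\qquad h_l=(W_lh_{l-1}+b_l)_+\quad(1\le l\le D),\qquad f_\theta(x)=u\cdot h_D.$$
All parameters are collected in $\theta\in\mathbb R^p$. We write $\ell_i(\theta)=\ell(Y_i,f_\theta(X_i))$ and $L(\theta)=L_n(f_\theta)$. Gradients are those computed by backpropagation, which agree with the true gradients almost everywhere.

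Fix $R\ge1$. Let $\mathcal G_k$ be the set of functions computed by networks of depth $D$ with at most $k$ non-zero parameters, all in $[-R,R]$. After deleting neurons with no outgoing weight, such a network has at most $k$ neurons per layer.

An *ensemble* is a probability distribution $Q$ on $\mathcal G_k$. Its mean and variance are
$$f_Q=\int g\,dQ(g),\qquad v(Q)^2=\int\|g-f_Q\|^2\,dQ(g).$$
We define $v_n(Q)$ in the same way with $\|\cdot\|_n$. The mean $f_Q$ may depend on all $d$ variables and need not be a finite network.

### 2.3 The prior and the free energy

Under the prior $\Pi$, the coordinates of $\theta$ are independent with density proportional to $e^{-\varphi}$, where
$$\varphi(w)=2\log\Big(1+\frac{w^2}{\sigma^2}\Big)+\frac{w^2}{2R^2},\qquad \Phi(\theta)=\sum_{i=1}^p\varphi(\theta_i).$$
This is a Student density with a weak weight decay. For a large absolute constant $c_0$, we assume
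$$m\ge n^2,\qquad \sigma\le M^{-c_0},\qquad\text{where } M=(pR)^D,\tag{2}$$
and we set $\lambda=\log(1/\sigma)$.

The free energy of a distribution $\nu$ at inverse temperature $b$ is
$$F_b(\nu)=b\int L\,d\nu+\operatorname{KL}(\nu,\Pi).$$
Let $\beta=n/2$. For the squared loss, $F_\beta$ is the variational Bayes objective for the posterior with Gaussian likelihood raised to the power $1/2$.

### 2.4 Annealed stochastic gradient Langevin dynamics

Given a number of steps $N$, set
$$\eta=N^{-9/10},\qquad \beta_s=1+(\beta-1)s/N.$$
Draw $\theta_0\sim\Pi$. At step $s$, let $G_s$ be the average of $\nabla\ell_i(\theta_s)$ over a uniformly drawn minibatch of any fixed size. Let $\widehat G_s$ be the projection of $\beta_sG_s$ onto the centred ball of radius $\eta^{-1/2}$. The update is
$$\theta_{s+1}=\theta_s-\eta\big(\widehat G_s+\nabla\Phi(\theta_s)\big)+\sqrt{2\eta}\,Z_s,\qquad Z_s\sim\mathcal N(0,I_p).\tag{3}$$
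The output is $\theta_N$. We denote by $\nu_s$ the law of $\theta_s$ given the data.

## 3 Main results

For a second large absolute constant $c_1$, call an integer $k\ge1$ *reachable* if
$$N\ge\sigma^{-c_1k}\qquad\text{and}\qquad \varepsilon_k:=\frac{k\lambda}{n}\le1.\tag{4}$$

*A default calibration.* In the examples, the depth $D\ge2$ is fixed and
$$m=n^2,\qquad R=n^5,\qquad \sigma=M^{-c_0}.\tag{5}$$
Then $\lambda\asymp\log(nd)$, and the first condition in (4) asks for $(nd)^{O(k)}$ steps. Each step has polynomial cost. Under (5), constants may depend on $D$.

### 3.1 An oracle inequality for the free energy

**Theorem 1.** *Assume (H1), (H2) and (2). For every reachable $k$ and every ensemble $Q$ on $\mathcal G_k$,*
$$\int L\,d\nu_N+\frac{\operatorname{KL}(\nu_N,\Pi)}{\beta}\le L_n(f_Q)+C\Big\{v_n(Q)\sqrt{\varepsilon_k}+\varepsilon_k\log\frac e{\varepsilon_k}\Big\}.$$

The inequality has leading constant one and involves no statistical model. The width and the dimension enter only through $\lambda$.

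### 3.2 Adaptive risk bound in regression

Let $\bar f_\theta$ be $f_\theta$ clipped to $[-1,1]$. Let $S(\theta)$ be the number of coordinates of $\theta$ that exceed $\sqrt\sigma$ in absolute value. The risk of the algorithm is
$$\mathcal R_n=E\|\bar f_{\theta_N}-f_0\|^2,$$
where the expectation is over the data and the chain.

**Theorem 2.** *Assume (1) and (2), and use the squared loss. For every reachable $k$ and every ensemble $Q$ on $\mathcal G_k$,*
$$\mathcal R_n+\frac1nE\big[S(\theta_N)\mathbf 1_{\{L_n(0)\le8\}}\big]\le C\Big\{\|f_Q-f_0\|^2+v(Q)\sqrt{\varepsilon_k}+\varepsilon_k\log\frac e{\varepsilon_k}\Big\}.$$
*The event in the indicator has probability at least $1-e^{-n}$.*

The second term on the left shows that the chain also selects the size of the network. Among the $p$ weights, the number that are not negligible is at most of the order of $n$ times the risk bound.

Taking a point mass for $Q$ gives a fast rate.

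**Corollary 3.** *If $f_0\in\mathcal G_k$ with $k$ reachable, then $\mathcal R_n\le C\varepsilon_k\log(e/\varepsilon_k)$ for every $P_X$.*

No identifiability or non-degeneracy of the true network is needed.

*Remark.* The bounds on $\mathcal R_n$ also hold without gradient clipping. By Markov's inequality and the moment bounds of Section 5.1, clipping occurs at some step with probability at most $N\eta^2M^C\le1/n$, and the error is always at most $4$.

### 3.3 High-dimensional interactions

For $x\in\{-1,1\}^d$, let $\chi_A(x)=\prod_{i\in A}x_i$. Define
$$\mathcal P_r=\Big\{\sum_{|A|=r}c_A\chi_A:\ \sum_A|c_A|\le1\Big\}.$$

**Theorem 4.** *Assume (1) and (5), with any $P_X$ on $\{-1,1\}^d$ and $f_0\in\mathcal P_r$. If $N\ge(nd)^{Cr}$, then*
$$\mathcal R_n\le C\sqrt{\frac{r\log(nd)}n}.$$
*Suppose moreover that $r\le\sqrt d$, that $r\log d\le n\le d$ and that $n$ is large. Under uniform design and standard Gaussian noise, this is then the order of the minimax risk over $\mathcal P_r$.*

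In particular, a parity of order $r$ with labels flipped with probability $1/4$ is learned to any fixed accuracy from $O(r\log d)$ observations. The width is $O(r^2\log^2d)$ and the number of steps is $d^{O(r)}$.

For comparison, Suzuki et al. (2023) use order $d$ observations and exponential time, and Kou et al. (2024) use about $d^{r-1}$ observations. Edelman et al. (2023) trade observations against width. Time $d^{\Omega(r)}$ is necessary for statistical query algorithms and is conjectured to be necessary in general (see Barak et al., 2022).

### 3.4 Nonparametric functions of unknown features

Let $\Gamma:[-1,1]^d\to[0,1]^{d_*}$ be an unknown ReLU network with $D-2$ hidden layers and an affine output layer. Suppose that it has at most $k_0\ge1$ non-zero parameters, all bounded by $n$. Set $\varepsilon=k_0\log(nd)/n$.

**Theorem 5.** *Assume (1) and (5), and let $N\ge(nd)^{Ck_0}$.*

*(a) Let $f_0=h\circ\Gamma$, where $h$ is $\alpha$-Hölder and $0<\alpha<d_*/2$. Then, for every $P_X$,*
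$$\mathcal R_n\le C\varepsilon^{2\alpha/(2\alpha+d_*)}.$$

*(b) Let $f_0=\mathbf 1\{\Gamma_{d_*}\ge h(\Gamma_1,\dots,\Gamma_{d_*-1})\}$, where $h$ is $\alpha$-Hölder, $0<\alpha\le2$ and $\alpha<d_*-1$. If $\Gamma(X)$ has a bounded density, then*
$$\mathcal R_n\le C\varepsilon^{\alpha/(\alpha+d_*-1)}.$$

*The constants depend only on $D$, $\alpha$, $d_*$, the Hölder norm and, in (b), the density bound.*

The powers of $n$ are minimax even when $\Gamma$ is a known affine map; see Stone (1982) for (a) and Korostelev and Tsybakov (1993) for (b). For bounded $k_0$, a single run of polynomial length therefore adapts to the features, the smoothness and the presence of a discontinuity. The ambient dimension affects the rate only logarithmically.

## 4 Discussion

### 4.1 Discussion: the prior and the architecture

Because $\sigma$ is small, the free energy controls the number of non-negligible weights. Because the network is wide, some groups of neurons then remain unused. The hidden weights of an unused group can move almost without changing the loss, so only the prior opposes them.

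Heavy tails make this barrier of order $k\log(1/\sigma)$, and its exponential is polynomial for fixed $k$. For a Gaussian density of the same scale, moving $k$ weights to unit size would cost order $k/\sigma^2$.

A greedy method with exhaustive search over $\mathcal G_k$ has comparable guarantees (see Barron et al., 2008). Our results show that gradient steps on one dense network suffice, with no explicit search over supports.

### 4.2 Discussion: annealing

At constant temperature, the decrease of the free energy gives $\operatorname{KL}(\nu_s,\Pi)\lesssim\beta$ at all times (Harel et al., 2025). This suffices to find unused neurons, but yields no convergence rate when $\beta\asymp n$. Under annealing, the free energy grows only by the expected loss at each intermediate temperature. Summing our bounds on that loss gives Theorem 1.

### 4.3 Further work and open questions

We do not claim that $\nu_N$ is close to the posterior, or that it quantifies uncertainty correctly. The exponents $c_0$ and $c_1$ are large and have not been optimised.

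For nonparametric classes, our polynomial-time bounds stop at a squared risk of order $n^{-1/2}$. Theorem 2 gives faster rates with a point mass and growing $k$, but the time is then superpolynomial. Whether SGLD attains the minimax rates of very smooth or general compositional classes in polynomial time remains open.

## 5 Proofs of the main results

The constants denoted by $C$ below do not depend on $c_0$ or $c_1$. We choose $c_0$ large first, and then $c_1$.

### 5.1 Dissipation and approximate stationarity

We start with crude bounds. Conditions (H1) and (H2) give
$$|\ell'|^2\le2\ell,\qquad \ell(Y_i,0)\le8n,\qquad |\ell'(Y_i,z)|\le4\sqrt n+|z|,\qquad \ell(y,z)\le2\ell(y,0)+z^2.$$
For a frozen activation pattern, the output and the pre-activations are polynomials in $\theta$. They have degree at most $D+1$, at most $p^{D+2}$ monomials, and coefficients in $[-1,1]$. Hence, for an absolute constant $c$, the quantity
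$$B(r)=\big(p(1+r)\big)^{cD}$$
bounds all of the following on $\{|\theta|\le r\}$:

- $|f_\theta(X_i)|$, $\ell_i(\theta)$ and $|\nabla\ell_i(\theta)|$;
- the Lipschitz constants in $\theta$ of $f_\theta(X_i)$, of $\ell_i$ and of every pre-activation;
- the Lipschitz constant of $\nabla\ell_i$ when the pattern is frozen.

If $\nu$ has a positive $C^1$ density $\rho$, define
$$U_b=bL+\Phi,\qquad I_b(\nu)=\int|\nabla\log\rho+\nabla U_b|^2\,d\nu.$$
For $0\le\tau\le\eta$, let
$$\theta_{s,\tau}=\theta_s-\tau\big(\widehat G_s+\nabla\Phi(\theta_s)\big)+\sqrt{2\tau}\,Z_s,$$
and denote its law by $\nu_{s,\tau}$. For $\tau>0$ this is a Gaussian mixture, so it has a smooth positive density.

**Proposition 6.** *Assume (H1), (H2), (2) and $N\ge\sigma^{-c_1}$. For all $s<N$, $\tau\le\eta$ and $q\ge2$,*
$$\big(E|\theta_{s,\tau}|^q\big)^{1/q}\le Cq\,pR,\tag{6}$$
$$\big(E|\theta_{s,\tau}-\theta_s|^8\big)^{1/8}\le M^C\sqrt\eta,\tag{7}$$
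$$F_{\beta_s}(\nu_{s,\tau})\le F_{\beta_s}(\nu_s)-\frac12\int_0^\tau I_{\beta_s}(\nu_{s,\tau'})\,d\tau'+\tau\sigma^{-C}\eta^{1/6}.\tag{8}$$

The proof is in Appendix B. Since $D\le p$, (6) implies $E\,B(|\theta_{s,\tau}|)^8\le M^C$.

The next proposition is the main step. It replaces a log-Sobolev inequality.

**Proposition 7.** *Assume (H1), (H2) and (2), and let $1\le b\le\beta$. Let $\nu$ have a positive $C^1$ density, satisfy the moment bounds (6), and satisfy $F_b(\nu)\le18b$. Then, for all $k\ge1$ and all ensembles $Q$ on $\mathcal G_k$,*
$$\int L\,d\nu\le L_n(f_Q)+C\Big\{\min\Big(1,\frac{k\lambda}b\Big)+v_n(Q)\sqrt{\frac{k\lambda}b}\Big\}+\sigma^{-8k}\sqrt{I_b(\nu)}.$$

### 5.2 Proof of Proposition 7

Since $\int L\,d\nu\le18$, we may assume $k\lambda\le b$. In particular $k\le m$. Write $I=I_b(\nu)$ and $v=v_n(Q)$.

**Step 1: localisation.** Let $r=(pR)^{c_2}$, with $c_2$ a large absolute constant. By (6),
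$$\int_{|\theta|>r}L\,d\nu\le r^{-D}\int L(\theta)|\theta|^D\,d\nu\le M^{C-c_2}\le1/\beta.\tag{9}$$
We fix $c_2$ from now on.

**Step 2: unused neurons.** The density proportional to $(1+w^2/\sigma^2)^{-2}$ has variance $\sigma^2$, and the Gaussian factor can only reduce it. Thus each coordinate exceeds $\sqrt\sigma$ in absolute value with prior probability at most $\sigma$. The Donsker–Varadhan inequality gives
$$\int S\,d\nu\le\operatorname{KL}(\nu,\Pi)+\log\int e^S\,d\Pi\le\operatorname{KL}(\nu,\Pi)+1,\tag{10}$$
because $(e-1)p\sigma\le1$. Here the right side is at most $19b$.

In each hidden layer, form $\lfloor m/k\rfloor$ disjoint groups of $k$ neurons. *Slot $j$* consists of the $j$-th group of every layer. A slot is *idle* if all incoming weights, biases and outgoing weights of its neurons are at most $\sqrt\sigma$ in absolute value.

A parameter touches at most two slots. If no slot is idle, then $S(\theta)\ge m/(4k)$. Since $m\ge4b^2$,
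$$\nu(\text{no slot is idle})\le76kb/m\le19k/b.\tag{11}$$

**Step 3: inserting a subnetwork.** Write $\theta=(w,u)$, where $w$ contains the hidden parameters. Given a slot $j$ and $g\in\mathcal G_k$, let $(w_g,u_g)$ place the parameters of $g$ in that slot, with zeros elsewhere.

For $0<t\le1/2$ and $0\le\tau\le1$, put $t_\tau=(2\tau-1)_+t$ and
$$T_\tau(w,u)=\big(w+\min(2\tau,1)\,w_g,\ \Psi_{t_\tau}(u)+t_\tau u_g\big).$$
Here $\Psi_t$ is the shrinkage map of Lemma 9, applied to each coordinate. The path first builds $g$ in the slot. It then turns $g$ on while shrinking the other output weights.

Suppose that $|\theta|\le r$ and that slot $j$ is idle. Let $\theta^\circ=(w^\circ,u^\circ)$ be obtained by setting to zero every parameter that touches the slot. The point
$$\theta^\circ_\tau=\big(w^\circ+\min(2\tau,1)\,w_g,\ (1-t_\tau)u^\circ+t_\tau u_g\big)$$
computes exactly $(1-t_\tau)f_{\theta^\circ}+t_\tau g$. By Lemma 9,
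$$|T_\tau\theta-\theta^\circ_\tau|\le2\sqrt{p\sigma},\qquad|\theta-\theta^\circ|\le\sqrt{p\sigma},\qquad|\partial_\tau T_\tau\theta|\le M^C.$$
All these points have norm at most $(pR)^C$. The bounds of Section 5.1 therefore give
$$\big|L(T_\tau\theta)-L_n\big((1-t_\tau)f_\theta+t_\tau g\big)\big|\le M^C\sqrt\sigma\le1/\beta.$$

By Lemma 9, the shrinkage increases $\Phi-\log\det\nabla T_\tau$ by at most $3m\sigma\le1$. At most $k$ coordinates are also translated, and they stay in $[-2R,2R]$. Since $\varphi\ge0$, each adds at most $\varphi(2R)\le6\lambda$. With $\mathcal E_\tau$ defined as in Lemma 8 for $U=U_b$, we obtain
$$\mathcal E_\tau(\theta)\le b\big\{L_n\big((1-t_\tau)f_\theta+t_\tau g\big)-L(\theta)\big\}+6k\lambda+2.\tag{12}$$

For $(w_g,u_g)=0$, no idle slot is needed. We then take $\theta^\circ=\theta$, and (12) holds without the term $6k\lambda$.

**Step 4: large losses.** Let $A_0=\{|\theta|\le r,\ L(\theta)>14\}$. Use the path with $(w_g,u_g)=0$ and $t=1/2$. By convexity and (H2), on $A_0$ we have
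$$\mathcal E_\tau\le2,\qquad\mathcal E_1\le2-3b\le-\lambda.$$
Lemma 8 gives $\nu(A_0)\le\sigma+M^C\sqrt I$. Since $L\le M^C$ on $A_0$,
$$\int_{A_0}L\,d\nu\le1/\beta+M^C\sqrt I.\tag{13}$$

**Step 5: moderate losses.** Set
$$\gamma=10k\lambda/b,\qquad t=\min(1/2,\sqrt\gamma/v),\qquad\Delta=3\gamma/t\le6\gamma+3v\sqrt\gamma,$$
with $t=1/2$ if $v=0$. For each slot $j\ge1$, let
$$A_j=\{|\theta|\le r,\ \text{slot $j$ is idle},\ L_n(f_Q)+\Delta<L(\theta)\le14\}.$$
Define the gain $J(\theta,g)=L(\theta)-L_n((1-t)f_\theta+tg)$. Smoothness and convexity of the loss give
$$\int L_n\big((1-t)f_\theta+tg\big)\,dQ(g)\le(1-t)L(\theta)+tL_n(f_Q)+t^2v^2/2.$$
For $\theta\in A_j$, the $Q$-mean of the gain is thus at least $t\Delta-t^2v^2/2\ge2\gamma$. The gain is also at most $14$. Hence
$$Q\{g:J(\theta,g)\ge\gamma\}\ge\gamma/14\ge1/(2\beta).\tag{14}$$

Let $A_{j,g}=\{\theta\in A_j:J(\theta,g)\ge\gamma\}$. On this set, convexity shows that the braces in (12) are non-positive for all $\tau$. They are at most $-\gamma$ at $\tau=1$. Therefore
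$$\mathcal E_\tau\le6k\lambda+2,\qquad\mathcal E_1\le2-4k\lambda\le-2\lambda.$$
Lemma 8 gives $\nu(A_{j,g})\le\sigma^2+M^C\sigma^{-6k}\sqrt I$. By (14) and Fubini's theorem,
$$\sum_{j\ge1}\nu(A_j)\le2\beta\sum_{j\ge1}\int\nu(A_{j,g})\,dQ(g)\le1/\beta+\sigma^{-7k}\sqrt I.\tag{15}$$

**Step 6: conclusion.** Splitting according to the value of $L$ yields
$$\int L\,d\nu\le L_n(f_Q)+\Delta+14\Big\{\nu(\text{no slot is idle})+\sum_{j\ge1}\nu(A_j)\Big\}+\int_{A_0}L\,d\nu+\int_{|\theta|>r}L\,d\nu.$$
Insert (9), (11), (13) and (15). ∎

### 5.3 Proof of Theorem 1

Write $F_s=F_{\beta_s}(\nu_s)$, $T=N\eta=N^{1/10}$ and $\delta=(\beta-1)/N$. Let $e_N=\sigma^{-C}\eta^{1/6}$ be the error rate in (8). For $c_1$ large, (4) implies
$$Te_N=\sigma^{-C}N^{-1/20}\le1,\qquad\beta^2\sigma^{-16k}\le T,\qquad\beta M^C\sqrt\eta\le1,\qquad\delta\le1.\tag{16}$$

Under $\Pi$, the output weights are centred, have variance at most $\sigma^2$, and are independent of each other and of the hidden layers. Thus $\int f_\theta(x)^2\,d\Pi\le\sigma^2M^C\le1$, and
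$$F_0=\int L\,d\Pi\le2L_n(0)+1\le17.\tag{17}$$
The map $b\mapsto F_b(\nu)/b$ is non-increasing. By (8), $F_{s+1}/\beta_{s+1}\le F_s/\beta_s+\eta e_N$. It follows that $F_{\beta_s}(\nu_{s,\tau})\le18\beta_s$ for all $s$ and $\tau$, so Proposition 7 applies along the whole trajectory.

Put $I_{s,\tau}=I_{\beta_s}(\nu_{s,\tau})$ and
$$a(b)=\min(1,k\lambda/b)+v_n(Q)\sqrt{k\lambda/b}.$$
By (6) and (7), $EL(\theta_{s+1})\le EL(\theta_{s,\tau})+M^C\sqrt\eta$. Apply Proposition 7 and average over $\tau\in(0,\eta]$. Since $\delta/\eta\le\beta/T$,
$$\delta\,EL(\theta_{s+1})\le\delta\big\{L_n(f_Q)+Ca(\beta_s)+M^C\sqrt\eta\big\}+\frac{\beta\sigma^{-8k}}T\int_0^\eta\sqrt{I_{s,\tau}}\,d\tau.$$
The last term is at most
$$\frac12\int_0^\eta I_{s,\tau}\,d\tau+\frac{\eta\beta^2\sigma^{-16k}}{2T^2}.$$

Now $F_{s+1}=F_{\beta_s}(\nu_{s+1})+\delta\,EL(\theta_{s+1})$, so the Fisher information cancels against (8). Summing over $s$ and using (16) and (17),
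$$F_\beta(\nu_N)\le\beta L_n(f_Q)+C\delta\sum_{s<N}a(\beta_s)+C.$$
Since $a$ is non-increasing and $k\lambda\le n$,
$$\delta\sum_{s<N}a(\beta_s)\le a(1)+\int_0^na(b)\,db\le C\Big\{k\lambda\log\frac{en}{k\lambda}+v_n(Q)\sqrt{nk\lambda}\Big\}.$$
Divide by $\beta=n/2$. ∎

### 5.4 Proof of Theorem 2

We use the information inequality of Zhang (2006). If $Ee^{Z(\theta)}\le1$ for each fixed $\theta$, then every data-dependent distribution $\nu$ satisfies
$$E\int Z\,d\nu\le E\operatorname{KL}(\nu,\Pi).\tag{18}$$

Let $\Omega=\{L_n(0)\le8\}$. We have $L_n(0)\le1+n^{-1}\sum_i\xi_i^2$ and $Ee^{\xi_i^2/4}\le\sqrt2$. Hence $P(\Omega^c)\le e^{-n}$ and $E[L_n(0)^2]\le C$.

Set $\nu=\nu_N$ on $\Omega$ and $\nu=\Pi$ otherwise. Theorem 1 applies on $\Omega$. On $\Omega^c$ we have $F_\beta(\Pi)\le\beta(2L_n(0)+1)$, which contributes at most $C$ in expectation. Moreover,
$$E[L_n(f_Q)-L_n(f_0)]=\tfrac12\|f_Q-f_0\|^2,\qquad Ev_n(Q)\le v(Q).$$
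Therefore
$$K:=E[F_\beta(\nu)-\beta L_n(f_0)]\le Cn\Big\{\|f_Q-f_0\|^2+v(Q)\sqrt{\varepsilon_k}+\varepsilon_k\log\frac e{\varepsilon_k}\Big\}.$$

Let $\Lambda(\theta)=L(\theta)-L_n(f_0)$. By (1), for $0<a\le1$,
$$Ee^{-an\Lambda(\theta)}\le\Big(\int e^{-a(1-a)(f_\theta-f_0)^2/2}\,dP_X\Big)^n.$$
We have $1-e^{-x/8}\ge\min(x,4)/11$ for $x\ge0$, and $(\bar f_\theta-f_0)^2\le\min((f_\theta-f_0)^2,4)$. The choice $a=1/2$ thus allows $Z=n\|\bar f_\theta-f_0\|^2/11-\beta\Lambda$ in (18). This gives
$$\mathcal R_n\le11K/n+4e^{-n}.$$

The choice $a=1$ allows $Z=-n\Lambda$, which gives $E\operatorname{KL}(\nu,\Pi)\le2K$. The bound on $S(\theta_N)$ follows from (10). ∎

## Appendix A. Two technical lemmas

**Lemma 8.** *Let $U$ be locally Lipschitz, let $\nu$ have a positive $C^1$ density $\rho$, and set $I=\int|\nabla\log\rho+\nabla U|^2\,d\nu$. Let $(T_\tau)_{0\le\tau\le1}$ be a continuous, piecewise $C^1$ family of diffeomorphisms of $\mathbb R^p$ with $T_0=\mathrm{id}$. Put*
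$$\mathcal E_\tau(\theta)=U(T_\tau\theta)-U(\theta)-\log\det\nabla T_\tau(\theta).$$
*Suppose that, on a Borel set $A$, we have $|\partial_\tau T_\tau|\le V$ and $\mathcal E_\tau\le H$ for all $\tau$, and $\mathcal E_1\le-H'$. Then*
$$\nu(A)\le e^{-H'}+Ve^H\sqrt I.$$

*Proof.* The function $h=\rho e^U$ is locally Lipschitz. By the theorems of Rademacher and Fubini, for almost every $\theta\in A$,
$$h(\theta)\le h(T_1\theta)+V\int_0^1|\nabla h|(T_\tau\theta)\,d\tau.$$
Multiply by
$$e^{-U(\theta)}=e^{\mathcal E_\tau(\theta)}e^{-U(T_\tau\theta)}\det\nabla T_\tau(\theta),$$
integrate over $A$, and change variables in each term. This gives
$$\nu(A)\le e^{-H'}\int he^{-U}+Ve^H\int|\nabla h|e^{-U}.$$
The first integral equals one. The second equals $\int|\nabla\log\rho+\nabla U|\,d\nu\le\sqrt I$. ∎

Linear shrinkage of the output weights has Jacobian $(1-t)^m$, which is too small for our purpose. The next map leaves the negligible weights nearly fixed.

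**Lemma 9.** *There is a smooth family of increasing diffeomorphisms $(\Psi_t)_{0\le t\le1/2}$ of $\mathbb R$, with $\Psi_0=\mathrm{id}$, such that*
$$|\Psi_t(u)|\le|u|,\qquad|\partial_t\Psi_t(u)|\le2|u|,\qquad|\Psi_t(u)-(1-t)u|\le\sqrt\sigma/2,$$
$$\varphi(\Psi_t(u))-\varphi(u)-\log\Psi_t'(u)\le3\sigma.$$

*Proof.* Let $\psi(u)=u^3/(u^2+\sigma)$. Let $\Psi_t$ be the flow of $\dot u=-\psi(u)$ at time $-\log(1-t)\le\log2$. The first two bounds follow from $0\le\psi(u)/u\le1$. The third follows from $|u-\psi(u)|\le\sqrt\sigma/2$ by variation of constants.

Along the flow, the time derivative of $\varphi(\Psi)-\log\Psi'$ is $(\psi'-\psi\varphi')(\Psi)$. Finally,
$$\psi'(u)-\psi(u)\varphi'(u)\le\frac{3u^2}{u^2+\sigma}-\frac{4u^4}{(u^2+\sigma)(u^2+\sigma^2)}=\frac{u^2(3\sigma^2-u^2)}{(u^2+\sigma)(u^2+\sigma^2)}\le3\sigma.\qquad∎$$

## Appendix B. Proof of Proposition 6

### B.1 Moments

Use the Hilbert norm
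$$|\theta|_*^2=|u|^2+\sum_l\big(|W_l|^2+l|b_l|^2\big),$$
which lies between $|\theta|^2$ and $D|\theta|^2$. Homogeneity of the ReLU gives $\langle\theta,\nabla f_\theta(x)\rangle_*=(D+1)f_\theta(x)$. Convexity gives $z\ell'(Y_i,z)\ge-\ell(Y_i,0)\ge-8n$. Since $n^2\le p$,
$$\langle\theta_s,\widehat G_s\rangle_*\ge-4(D+1)p.$$

Each coordinate of $\nabla\Phi(\theta)$ equals the corresponding coordinate of $\theta$ times a number in $[R^{-2},5\sigma^{-2}]$. Hence
$$\langle\theta,\nabla\Phi\rangle_*\ge R^{-2}|\theta|_*^2,\qquad|\nabla\Phi|_*^2\le5\sigma^{-2}\langle\theta,\nabla\Phi\rangle_*.$$
Using $10\eta\le\sigma^2$ and $|\widehat G_s|^2\le1/\eta$, we get
$$\big|\theta_s-\tau(\widehat G_s+\nabla\Phi(\theta_s))\big|_*^2\le(1-\tau/R^2)|\theta_s|_*^2+C\tau Dp.$$

For independent Hilbert-valued $X$ and $Y$ with $Y$ symmetric, and $q\ge2$,
$$\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2.$$
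This follows from the two-point hypercontractive inequality (Ledoux and Talagrand, 1991, Section 3.2) and Minkowski's inequality. Thus $a_{s,\tau}=(E|\theta_{s,\tau}|_*^q)^{2/q}$ satisfies
$$a_{s,\tau}\le(1-\tau/R^2)\,a_{s,0}+C\tau q^2Dp.$$
The absolute value of each prior coordinate is stochastically smaller than that of a $\mathcal N(0,R^2)$ variable, so $a_{0,0}\le qDpR^2$. By induction, $a_{s,\tau}\le Cq^2DpR^2$, which proves (6).

Bound (7) follows from (6), $|\varphi'(w)|\le2/\sigma+|w|$ and $\sqrt\eta\le\sigma$.

### B.2 The entropy identity

We follow the interpolation method of Vempala and Wibisono (2019). Fix $s$, and write $U=U_{\beta_s}$ and $I_\tau=I_{\beta_s}(\nu_{s,\tau})$. Put
$$H=\widehat G_s+\nabla\Phi(\theta_s),\qquad\bar H_\tau(\theta)=E[H\mid\theta_{s,\tau}=\theta].$$
Differentiating the Gaussian mixture shows that its density satisfies
$$\partial_\tau\rho_\tau=\operatorname{div}\big(\rho_\tau(\bar H_\tau+\nabla\log\rho_\tau)\big).$$

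Here $\int|\nabla\log\rho_\tau|^2\rho_\tau\le p/(2\tau)$ and $E|H|^2<\infty$. So the Fisher information and the $L^2$ norm of the velocity field are locally bounded on $(0,\eta]$. Under these conditions, the entropy is locally absolutely continuous and obeys the chain rule (Ambrosio et al., 2008, Theorem 8.3.1 and Sections 10.1.2 and 10.4). The same is true of $\int U\rho_\tau$, since $U$ is locally Lipschitz with a polynomially bounded gradient. For almost every $\tau$, Young's inequality gives
$$\frac d{d\tau}F_{\beta_s}(\nu_{s,\tau})=-\int\langle\nabla\log\rho_\tau+\nabla U,\ \nabla\log\rho_\tau+\bar H_\tau\rangle\rho_\tau\le-\frac34I_\tau+\int|\nabla U-\bar H_\tau|^2\rho_\tau.\tag{19}$$

To integrate from zero, note that the chain rule for relative entropy and data processing give
$$\operatorname{KL}\big(\nu_{s,\tau},\mathcal N(0,(1+2\tau)I_p)\big)\le\operatorname{KL}\big(\nu_s,\mathcal N(0,I_p)\big)+\tau E|H|^2/4.$$
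The second moment and the mean of $U$ converge as $\tau\downarrow0$. Hence $\limsup_{\tau\downarrow0}F_{\beta_s}(\nu_{s,\tau})\le F_{\beta_s}(\nu_s)$.

### B.3 The drift error

The difference $\nabla U-\bar H_\tau$ is the conditional expectation, given $\theta_{s,\tau}$, of
$$(\beta_sG_s-\widehat G_s)+\beta_s\big(\nabla L(\theta_s)-G_s\big)+\big(\nabla U(\theta_{s,\tau})-\nabla U(\theta_s)\big).$$

*Clipping.* The first term has second moment at most $\eta E|\beta_sG_s|^4\le\eta M^C$.

*Minibatches.* We use the fact that the injected noise hides the choice of batch (see Das et al., 2023). Given $\theta_s$, write $B_s=B(|\theta_s|)$. The mutual information between the batch and $\theta_{s,\tau}$ is at most
$$\tau E\big[|\widehat G_s|^2\mid\theta_s\big]/4\le\eta\beta^2B_s^2/4.$$
Since $G_s$ is unbiased and bounded by $B_s$, Pinsker's inequality gives
$$E\,\big|E[G_s-\nabla L(\theta_s)\mid\theta_s,\theta_{s,\tau}]\big|^2\le\eta\beta^2EB_s^4/2\le\eta M^C.$$

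*Change of gradient.* Since $|\varphi''|\le5/\sigma^2$, the contribution of $\Phi$ has second moment at most $\sigma^{-C}\eta$, by (7).

For $L$, put $\kappa=\eta^{1/3}$. Let $\mathcal A$ be the event that every pre-activation on the data at $\theta_{s,\tau}$ exceeds $\kappa$ in absolute value, and that
$$B\big(\max(|\theta_s|,|\theta_{s,\tau}|)\big)\,|\theta_{s,\tau}-\theta_s|\le\kappa.$$
On $\mathcal A$, the two points have the same activation patterns, so their gradients of $L$ differ by at most $\kappa$.

A pre-activation $z$ equals its own bias plus a function of the other coordinates. Let $\partial$ denote the derivative in that bias. Bounding $\rho_\tau$ along that coordinate by its total variation gives
$$\nu_{s,\tau}(|z|\le\kappa)\le2\kappa\int|\partial\rho_\tau|\le2\kappa\big(\sqrt{I_\tau}+\sigma^{-C}\big).$$
There are $nDm$ pre-activations. A union bound, together with (7) and Markov's inequality, yields
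$$P(\mathcal A^c)\le\sigma^{-C}\eta^{1/3}\big(1+\sqrt{I_\tau}\big).$$

Applying the Cauchy–Schwarz inequality on $\mathcal A^c$ and collecting the terms,
$$\int|\nabla U-\bar H_\tau|^2\rho_\tau\le\sigma^{-C}\eta^{1/6}(1+I_\tau).$$
For $c_1$ large, $\sigma^{-C}\eta^{1/6}\le1/4$. Integrating (19) proves (8). ∎

## Appendix C. Additional proofs

Since $\mathcal R_n\le4$, we may assume that $n$ is large and that $\varepsilon_k\le1$ for the values of $k$ used below.

### C.1 Proof of Theorem 4

On the hypercube, one first-layer neuron computes $z=\sum_{i\in A}(1-x_i)/2\in\{0,\dots,r\}$. Identity neurons carry $z$ to layer $D-1$. The last hidden layer and the output compute
$$\chi_A=(-1)^z=1-2z_++4\sum_{j=1}^{r-1}(-1)^{j+1}(z-j)_+.$$
Thus $\pm\chi_A$ agrees on the hypercube with an element of $\mathcal G_k$, where $k=4r+D+2$.

Let $Q$ select $\operatorname{sign}(c_A)\chi_A$ with probability $|c_A|$, and zero otherwise. Then $f_Q=f_0$ on the hypercube and $v(Q)\le1$. Theorem 2 gives the upper bound, since $\varepsilon\log(e/\varepsilon)\le C\sqrt\varepsilon$.

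The lower bound follows the argument for convex aggregation (Tsybakov, 2003). Let $K=\binom dr\ge n$ and $q=\lceil C_1\sqrt{n/\log K}\rceil$, with $C_1$ large. For $q\le K/8$, there is a family of $q$-subsets of a $K$-set with pairwise symmetric differences at least $q/2$ and log-cardinality at least $cq\log(K/q)$ (Massart, 2007, Lemma 4.10). For large $n$, this is at least $c'q\log K$.

To each subset, associate the average of the corresponding $q$ parities. By orthonormality, these averages have pairwise squared distances at least $1/(2q)$. The Kullback–Leibler divergence of each resulting model from the zero model is $n/(2q)$. For $C_1$ large, this is a small fraction of the log-cardinality.

Fano's lemma gives a lower bound of order $1/q\asymp\sqrt{\log K/n}$. Finally, $\log K\ge\frac r2\log d$ and $\log(nd)\le2\log d$. ∎

### C.2 Proof of Theorem 5

*From mixtures to ensembles.* We use Maurey's sampling argument (see Barron, 1993). Suppose $f=\int g_a\,\mu(da)$, where $\mu$ is a finite signed measure and each $g_a\in\mathcal G_k$ has output weights in $[-1,1]$. Set
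$$\omega_a=\|g_a\|+1/n,\qquad V=\int\omega_a\,d|\mu|(a).$$
Draw $a$ from $\omega_a|\mu|(da)/V$, and return $Vg_a/\omega_a$ with the sign of $\mu$ at $a$. If $nV\le R$, this is an ensemble on $\mathcal G_k$ with mean $f$ and standard deviation at most $V$. For $k\asymp k_0$, Theorem 2 then gives
$$\mathcal R_n\le C\big\{\|f-f_0\|^2+(V+1)\sqrt\varepsilon\big\}.\tag{20}$$
In both cases below, $V\le C\sqrt n$, so the condition $nV\le R$ holds.

*Polytopes.* Let $P=\{z:A_i(z)\le0\text{ for all }i\}$ be defined by at most $2d_*$ affine functions. For $\varrho>0$, put
$$g_P(x)=\Big(1-\sum_i\big(\varrho A_i(\Gamma(x))\big)_+\Big)_+.$$
This function takes values in $[0,1]$. It equals $\mathbf 1_P(\Gamma(x))$ unless $0<A_i(\Gamma(x))<1/\varrho$ for some $i$. If the coefficients of $\varrho A_i$ are at most $Cn^3$, then $g_P\in\mathcal G_{Ck_0}$. The same holds for the difference of two such functions.

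*Part (a).* Extend $h$ to $\mathbb R^{d_*}$. Its Littlewood–Paley decomposition $h=\sum_{j\ge0}h_j$ satisfies
$$\|\partial^\iota h_j\|_\infty\le C2^{j(|\iota|-\alpha)}$$
for multi-indices of order $|\iota|\le d_*$ (Giné and Nickl, 2016, Section 4.3). A smooth partition of unity gives, on $[0,1]^{d_*}$,
$$h_j(z)=2^{-j\alpha}\sum_\kappa\psi_{j\kappa}\big(2^j(z-z_{j\kappa})\big).$$
There are at most $C2^{jd_*}$ terms, and the points $z_{j\kappa}$ lie on a grid of mesh $2^{-j-1}$. Each $\psi=\psi_{j\kappa}$ is supported in $(0,1)^{d_*}$ and satisfies $|\partial_1\cdots\partial_{d_*}\psi|\le C$. Consequently,
$$\psi(\zeta)=\int_1^2\int_{[0,1]^{d_*}}\partial_1\cdots\partial_{d_*}\psi(y)\ \mathbf 1\{y_i\le\zeta_i\le w\text{ for all }i\}\,dy\,dw.$$

Take $2^J\asymp\varepsilon^{-1/(2\alpha+d_*)}$ and keep the levels $j\le J$. Replace each indicator by its version $g_P$ with $\varrho=n$, and call the resulting mixture $f$. For fixed $\zeta$, this changes the integrand on a set of $(y,w)$ of measure at most $2d_*/n$.

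All the functions involved vanish outside $\zeta\in[-1,3]^{d_*}$, and these enlarged cubes have bounded overlap at each level. Therefore
$$\|f-f_0\|_\infty\le C(2^{-J\alpha}+1/n).$$
By the Cauchy–Schwarz inequality, the square roots of the probabilities of the enlarged cubes at level $j$ sum to at most $C2^{jd_*/2}$. Since $2^{Jd_*}\le Cn$,
$$V\le C\sum_{j\le J}2^{-j\alpha}\big(2^{jd_*/2}+2^{jd_*}/n\big)\le C2^{J(d_*/2-\alpha)}.$$
Substitution in (20) proves (a).

*Part (b).* We use a multiscale version of the wedgelet approximation of Donoho (1999). Write $q=d_*-1$ and $z=(z',z_{d_*})$. Take $2^J\asymp\varepsilon^{-1/(\alpha+q)}$.

For a dyadic cube $K\subset[0,1]^q$ of level $j\le J$, Taylor's formula gives an affine function $A_K$, with bounded coefficients, such that $|h-A_K|\le C2^{-j\alpha}$ on $K$. Let
$$P_K=\{z'\in K,\ z_{d_*}\ge A_K(z')\}.$$
Define $P_K'$ in the same way, using the affine function of the parent of $K$. At level zero, omit the term involving $P_K'$.

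The sum of $\mathbf 1_{P_K}-\mathbf 1_{P'_K}$ over all cubes of level at most $J$ telescopes almost everywhere. Composed with $\Gamma$, it has squared distance at most $C2^{-J\alpha}$ from $f_0$. Each term of level $j$ has norm at most $C2^{-j(q+\alpha)/2}$.

Replace each term by $g_{P_K}-g_{P'_K}$ with $\varrho=n^3$. By the density bound, this changes the term by at most $Cn^{-3/2}$ in norm. There are at most $Cn$ terms, so the resulting sum $f$ satisfies
$$\|f-f_0\|^2\le C(2^{-J\alpha}+1/n),\qquad V\le C2^{J(q-\alpha)/2}.$$
Substitution in (20) proves (b). ∎
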